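# Low redundancy estimation of correlation matrices: the approximation threshold is three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low redundancy estimate partitions $N$ time series of length $T$ into classes and stores one correlation per pair of classes. Scharwächter, Geier, Faber and Müller proved that sufficiently tight pivot classes give loss at most $\epsilon$, but their condition can force $N$ classes where one would do. We bound the number of classes together with the loss. An algorithm has *factor* $F$ if it attains loss $\epsilon$ with no more classes than the number $\kappa$ that an optimal estimate needs for loss $\epsilon/F$. A greedy algorithm has factor 8 and computes $N\kappa$ correlations, which is optimal in order. For every fixed $\delta>0$ we obtain factor $3+\delta$ in two ways: deterministically, in time linear in $N$ and exponential in $\kappa^2\log\kappa$, and with high probability from $O(N^{7/4}\kappa^{1/2}\log N)$ expected correlation computations, with no polynomial bound on the remaining work. The constant 3 is optimal for algorithms that see the data only through correlations. For small $\epsilon$, every factor below 3 requires $\Omega(N\min\{N,T\})$ computations even when $\kappa\le6$. Up to a constant, that many suffice to recover the matrix exactly.

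## 1 Introduction

The correlation matrix of a large collection of time series is expensive to compute and to store. When the series form groups, much of the matrix is redundant. Scharwächter et al. [1] proposed to exploit this by finding a small block-constant estimate while computing few of the true entries.

Their algorithm COREQ assigns each series to a pivot with which it has correlation at least $\alpha$. Their main result [1, Theorem 2] states that suitably scaled pivot correlations estimate every entry within $\epsilon$ if

$$\alpha\ \ge\ \alpha_\epsilon:=\sqrt{1-\Big(\frac{2\epsilon}{\sqrt5+2}\Big)^2}.\tag{1}$$

The theorem does not bound the number of classes, and its authors point out that (1) tends to produce the trivial partition. This can happen on very redundant data. If all off-diagonal correlations equal $1-\epsilon/4$, a single class has loss $\epsilon/8$, yet (1) forces $N$ singletons and the computation of the entire matrix.

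Our contributions are as follows. We keep the loss guarantee $\epsilon$ and add a comparison with the best possible partition. Let $\kappa$ be the least number of classes that allows loss $\epsilon/F$, and fix $\delta\in(0,1]$.

| Method | Classes | Correlation computations | Other work |
|---|---|---|---|
| COREQ under (1) | can be $N$ when $\kappa=1$ | can be $\binom N2$ when $\kappa=1$ | polynomial |
| Greedy, $F=8$ | $\le\kappa$ | $N\kappa$ | $O(N\kappa^2)$ |
| Branching, $F=3+\delta$ | $\le\kappa$ | $N(2\kappa)^{O(\kappa^2)}$ | $N(2\kappa)^{O(\kappa^2)}$ |
| Sampling, $F=3+\delta$ | $\le\kappa$ with probability $\ge1-1/N$ | $O(N^{7/4}\kappa^{1/2}\log N)$ expected | exhaustive search |

The bounds in the last three rows do not depend on $\epsilon$ or $T$. We complement them with lower bounds for algorithms that access the data through correlations only. For small $\epsilon$, no factor below 3 is possible with $o(N\min\{N,T\})$ computations, even if $\kappa\le 6$. Every factor requires $\Omega(N\kappa)$ computations in the worst case. Unless P = NP, no deterministic polynomial-time algorithm has a factor below 4 with $N^{2-\Omega(1)}\mathrm{poly}(\kappa)$ computations.

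## 2 Related work

The closest work is [1], whose analysis rests on the triangular bounds of Langford et al. [2]. We know of no later improvement of its guarantee, and of no earlier algorithm for this problem that competes with the optimal partition without reading the whole matrix. Mueen et al. [3] approximate the correlations above a threshold. Alon and Klartag [4] determine the space needed to store approximate inner products, given the vectors themselves.

Block approximation of a fully known matrix in the maximum norm is studied by Bulteau et al. [5]. They prove NP-hardness by encoding 3-colouring in an incidence matrix, and we reuse that encoding in Section 5.3. Mémoli et al. [6] relate small sketches of metric spaces to clustering, with the loss measured in distances. Ullrich [7] compares Nyström approximations with low-rank benchmarks in the maximum norm, with factors that grow with the rank. Fernandez et al. [8] prove query lower bounds for kernel $k$-means, whose objective is a sum.

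We borrow several techniques. The greedy algorithm uses the packing argument familiar from $k$-center clustering [9]. The branching algorithm combines Gilbert's iteration for the distance between polytopes [10, 11] with the guessing of cluster labels due to Bădoiu, Har-Peled and Indyk [12]. The sampling algorithm uses pivoted Cholesky factorization and a standard spectral analysis of Nyström sampling [13]. The $\Omega(N\kappa)$ bound is a version of the known bound for same-cluster queries [14, 15]. Our new ingredient is that distances between convex hulls of classes certify all entries of a block while losing exactly the unavoidable factor 3.

## 3 Low redundancy estimation

### 3.1 Preliminaries

Center each of the $N\ge2$ series and scale it to a unit vector $x_i$. The Pearson correlations are then $\rho_{ij}=\langle x_i,x_j\rangle$, and $\|x_i-x_j\|^2=2(1-\rho_{ij})$. Conversely, any unit vectors in dimension at most $T-1$ arise from series of length $T$.

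An algorithm accesses the data by *queries*, each of which computes one $\rho_{ij}$. Arithmetic is exact. Making a series a *pivot* means querying its correlations with all other series. The inner product of any series with a known linear combination of pivots is then available without further queries.

We use one external result.

**Matrix Chernoff bound** (Tropp [16, Theorem 1.1 and Remark 5.3]). *Let $Y$ be a finite sum of independent random positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mathbb EY=I$. Then $\Pr[\lambda_{\min}(Y)\le\frac12]\le d\exp(-1/(8B))$.*

### 3.2 Problem statement

An *estimate* consists of a partition $P_1,\dots,P_K$ of the series and values $c_{ab}=c_{ba}\in[-1,1]$. It predicts $\hat\rho_{ij}=c_{ab}$ for $i\in P_a$ and $j\in P_b$. Its *loss* is $\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|$. As in [1], the pairs $i=j$ are included.

Problem 1 of [1] asks for an estimate of loss at most $\epsilon$. Let $K^*(\epsilon)$ be the least number of classes in such an estimate. We add a requirement on size.

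**Problem 1.** *Given $\epsilon>0$, find an estimate with loss at most $\epsilon$ and at most $K^*(\epsilon/F)$ classes.*

An algorithm that solves this on every input has *factor* $F\ge1$. It is not told $K^*(\epsilon/F)$. Factor 1 is possible with $N\min\{N,T\}$ queries: choose pivots until they span all series, which determines the matrix, and then search exhaustively.

## 4 Estimation with near-optimal redundancy

### 4.1 Approximations with quality guarantees

Our main result is the following.

**Theorem 1.** *Let $\epsilon>0$, $\delta\in(0,1]$ and $\kappa=K^*(\epsilon/(3+\delta))$.*

*(a) A deterministic algorithm finds an estimate with loss at most $\epsilon$ and at most $\kappa$ classes, using $N(2\kappa)^{O(\kappa^2/\delta^2)}$ queries and arithmetic operations.*

*(b) A randomized algorithm finds an estimate that always has loss at most $\epsilon$ and, with probability at least $1-1/N$, has at most $\kappa$ classes. It makes $O(\delta^{-2}N^{7/4}\kappa^{1/2}\log N)$ queries in expectation. Its running time may be exponential.*

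For fixed $\delta$, part (a) is linear in $N$ when $\kappa$ is bounded, and part (b) makes $o(N^2)$ queries when $\kappa=o(\sqrt N/\log^2N)$. The proofs are in Sections 4.3 and 4.4. Theorem 4 shows that 3 cannot be lowered.

We first give a direct strengthening of condition (1). It uses the correlations of a series with all pivots. For a pivot set $S$ and $s\in S$, put

$$d_S(i,s)=\min\Big\{\|x_i-x_s\|,\ \ 1-\rho_{is}+\max_{t\in S}|\rho_{it}-\rho_{st}|\Big\}.$$

**Theorem 2 (Profile bound).** *For all series $i,j$ and pivots $s,t\in S$,*
$$|\rho_{ij}-\rho_{st}|\le d_S(i,s)+d_S(j,t).$$

*Proof.* Whichever term attains the minimum, $|\rho_{sj}-\rho_{st}|\le d_S(j,t)$. If $d_S(i,s)=\|x_i-x_s\|$, the claim follows from
$$\rho_{ij}-\rho_{st}=\langle x_i-x_s,x_j\rangle+(\rho_{sj}-\rho_{st}).$$
The case $d_S(j,t)=\|x_j-x_t\|$ is symmetric. In the remaining case, write
$$\rho_{ij}-\rho_{st}=(\rho_{it}-\rho_{st})+(\rho_{sj}-\rho_{st})+\langle x_i-x_s,x_j-x_t\rangle.$$
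The last term has absolute value at most $\frac12\|x_i-x_s\|^2+\frac12\|x_j-x_t\|^2=(1-\rho_{is})+(1-\rho_{jt})$. ∎

Thus unscaled pivot correlations have loss at most $\epsilon$ if each series has $d_S\le\epsilon/2$ to its pivot. The first term of $d_S$ ensures this when $\rho_{is}\ge1-\epsilon^2/8$. For $\epsilon\le1$ we have
$$\alpha_\epsilon^2\ge1-0.223\,\epsilon^2\ge(1-\epsilon^2/8)^2,$$
so Theorem 2 covers every partition allowed by (1). The second term can also admit series whose correlation with their pivot is only $1-\Theta(\epsilon)$.

The factor 3 comes from the next lemma.

**Lemma 1 (Hull bound).** *Let an estimate with classes $A_a$ and values $c^*_{ab}$ have loss at most $\beta$. Let $H_a$ be the convex hull of $\{x_i:i\in A_a\}$. Then each $H_a$ has squared diameter at most $4\beta$. For $z\in H_a$, $w\in H_b$ and $\sigma\in\{\pm1\}$,*

$$2-2\sigma c^*_{ab}-6\beta\ \le\ \|z-\sigma w\|^2\ \le\ 2-2\sigma c^*_{ab}+2\beta.\tag{2}$$

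*Proof.* The diagonal entries give $c^*_{aa}\ge1-\beta$, so all correlations within a class are at least $1-2\beta$. This gives the diameter bound. By bilinearity, $\|z\|^2$ and $\|w\|^2$ lie in $[1-2\beta,1]$, and $|\langle z,w\rangle-c^*_{ab}|\le\beta$. Now expand $\|z-\sigma w\|^2$. ∎

### 4.2 A greedy estimation algorithm

Start with $S=\emptyset$. While some series $i$ has $d_S(i,s)>\epsilon/2$ for all $s\in S$, make it a pivot. At the end, assign each pivot to itself and every other series to a pivot $s$ with $d_S(i,s)\le\epsilon/2$. Use the pivot correlations as the values.

**Theorem 3.** *The greedy algorithm has factor 8. With $\kappa=K^*(\epsilon/8)$, it uses at most $N\kappa$ queries and $O(N\kappa^2)$ further operations.*

*Proof.* The loss is at most $\epsilon$ by Theorem 2. Fix an estimate with $\kappa$ classes and loss at most $\epsilon/8$. If $i$ and $s$ share one of its classes, then $|\rho_{it}-\rho_{st}|\le\epsilon/4$ for every $t$, including $t=s$. Hence $d_S(i,s)\le\epsilon/2$ for every $S$ containing $s$. No two pivots can therefore share a class, and $|S|\le\kappa$. Updating all values $d_S(i,s)$ after a new pivot takes $O(N\kappa)$ operations. ∎

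The pivots have pairwise correlations below $1-\epsilon^2/8$. For $\epsilon\le1$, COREQ under (1) may therefore choose them as its first pivots, and it then returns at least as many classes. On the example from the introduction, the greedy algorithm returns one class after $N-1$ queries.

### 4.3 A branching algorithm

In this section and the next, $\beta=\epsilon/(3+\delta)$. We fix a *reference estimate* with classes $A_1,\dots,A_\kappa$, values $c^*_{ab}$ and loss at most $\beta$. It is used only in the analysis.

**Certificates.** A *state* has labels $1,\dots,k$ and a pivot $s_a$, called the seed, for each label $a$. For all labels $a,b$ (possibly equal) and each sign $\sigma$, it also has a convex combination $z^\sigma_{ab}$ of pivots. Put

$$v^\sigma_{ab}=z^\sigma_{ab}-\sigma z^\sigma_{ba},\qquad U^\sigma_{ab}=1-\tfrac12\|v^\sigma_{ab}\|^2+\delta\beta.$$

Then $v^\sigma_{ba}=-\sigma v^\sigma_{ab}$ and $U^\sigma_{ba}=U^\sigma_{ab}$. A series $i$ *passes* label $a$ if

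$$\langle x_i-z^\sigma_{ab},\,v^\sigma_{ab}\rangle\ge-\delta\beta/2\quad\text{for all }b,\sigma.\tag{3}$$

**Lemma 2.** *If $i$ passes $a$ and $j$ passes $b$, then $-U^-_{ab}\le\rho_{ij}\le U^+_{ab}$.*

*Proof.* Fix $\sigma$ and write $v=v^\sigma_{ab}$. Adding (3) for $i$ and for $j$ gives $\langle x_i-\sigma x_j,v\rangle\ge\|v\|^2-\delta\beta$. Therefore
$$2-2\sigma\rho_{ij}=\|x_i-\sigma x_j\|^2\ge2\langle x_i-\sigma x_j,v\rangle-\|v\|^2\ge\|v\|^2-2\delta\beta,$$
that is, $\sigma\rho_{ij}\le U^\sigma_{ab}$. ∎

Call a state *final* if every series passes some label and $U^+_{ab}+U^-_{ab}\le2\epsilon$ for all $a,b$. Given a final state, assign each series to a label that it passes. Let $c_{ab}$ be the midpoint of $[-U^-_{ab},U^+_{ab}]$, clipped to $[-1,1]$. By Lemma 2, this estimate has loss at most $\epsilon$.

**The search.** For $K=1,2,\dots$, explore the following tree to depth $\Delta=K+\lceil256K(K+1)/\delta^2\rceil$, and stop at the first final state. The root has no labels. A state in which every series passes some label is a leaf. At any other state, pick a series $i$ that passes no label, make it a pivot, and create these children.

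1. For each label $a$, choose one pair $(b,\sigma)$ that violates (3). The child replaces $z^\sigma_{ab}$ by $z^\sigma_{ab}+\frac{\delta}{16}(x_i-z^\sigma_{ab})$.
2. If $k<K$, one more child opens label $k+1$ with seed $i$. Each newly required vector $z^\sigma_{ab}$ is set to $x_{s_a}$.

*Proof of Theorem 1(a).* Every output has loss at most $\epsilon$ and at most $K$ classes. We show that the tree for $K=\kappa$ contains a final state.

Call a state *faithful* if, after renumbering the reference classes, $s_a\in A_a$ and $z^\sigma_{ab}\in H_a$ for all $a,b,\sigma$. The root is faithful. Suppose a faithful state branches on $i$. If the reference class of $i$ already has a label $a$, the first rule for $a$ gives a faithful child. Otherwise $k<\kappa$, and the second rule does. We follow this path of faithful states.

Consider an update on the path, with $v=v^\sigma_{ab}$ and $g=x_i-z^\sigma_{ab}$. We have $\langle g,v\rangle<-\delta\beta/2$, and $\|g\|^2\le4\beta$ by Lemma 1. If $a\ne b$, then $v$ becomes $v+\theta g$ with $\theta=\delta/16$. If $a=b$, then $\sigma=-1$ because $v^+_{aa}=0$, and the same holds with $\theta=\delta/8$. In both cases $\|v\|^2$ decreases by more than

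$$\theta\delta\beta-4\theta^2\beta\ \ge\ \delta^2\beta/32.$$

No other vector changes, apart from $v^\sigma_{ba}=-\sigma v$. By (2), $\|v\|^2$ stays in an interval of length $8\beta$. So each of the at most $K(K+1)$ combinations of an unordered pair of labels and a sign is updated at most $256/\delta^2$ times. At most $K$ labels are opened. The path thus reaches a leaf within depth $\Delta$.

At this leaf every series passes a label. The lower bound in (2) gives $U^\sigma_{ab}\le\sigma c^*_{ab}+3\beta+\delta\beta$. Summing over both signs yields $U^+_{ab}+U^-_{ab}\le2\epsilon$, so the leaf is final.

Each tree has at most $(2K)^{\Delta+1}$ nodes. A node costs at most $N$ queries and $N\,\mathrm{poly}(K/\delta)$ operations. Summing over $K\le\kappa$ gives the stated bound. ∎

### 4.4 A sampling algorithm

We now remove the exponential dependence on $\kappa$ from the number of queries. Put $\tau=\delta/3$ and $\eta=2(1+\tau)\beta\le4\beta$.

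Given the current pivots, write $x_i=y_i+r_i$, where $y_i$ is the orthogonal projection onto their span. The numbers $L_{ij}=\langle y_i,y_j\rangle$ and $\|r_i\|^2=1-L_{ii}$ are determined by the pivot correlations. Moreover,
$$\rho_{ij}=L_{ij}+\langle r_i,r_j\rangle.$$
Adding pivots never increases $\|r_i\|$.

**Step 1: shrinking the residuals.** While some series has $\|r_i\|^2>\eta$, make it a pivot.

**Lemma 3.** *Step 1 selects at most $16\kappa/\tau^2$ pivots.*

*Proof.* Let $p_1,\dots,p_n$ be the pivots from one reference class, in order of selection, and let $\bar p_t$ be the mean of the first $t$. Since $\bar p_{t-1}$ lies in the span of earlier pivots, $\|p_t-\bar p_{t-1}\|^2>\eta$. We use $\sum_{t\le n}1/t\le2\sqrt n$, the usual update formula for a sum of squared deviations, and Lemma 1:

$$\eta(n-2\sqrt n)\le\sum_{t=2}^n\frac{t-1}{t}\|p_t-\bar p_{t-1}\|^2=\frac1n\sum_{s<t}\|p_s-p_t\|^2\le2\beta n.$$

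Hence $\tau n\le2(1+\tau)\sqrt n\le4\sqrt n$. ∎

The algorithm then runs Steps 2 and 3 in phases $K=1,2,4,\dots$, with parameters

$$m=(N/K^2)^{1/4},\qquad \pi=\min\Big\{1,\frac{384\ln N}{\tau^2m}\Big\},\qquad\lambda=\frac{\tau^2\beta m}{4}.$$

**Step 2: spreading the residuals.** Make each series a pivot independently with probability $\pi$.

**Lemma 4.** *With probability at least $1-N^{-2}$, the residuals after Step 2 satisfy*

$$\sum_j\langle u,r_j\rangle^2\le\lambda\|u\|^2\quad\text{for all }u.\tag{4}$$

*Proof.* If $\pi=1$, all residuals vanish. Otherwise let $r'_j$ be the residuals before the step, and work in their span, which has dimension at most $N$. Let $\xi_j$ indicate that $j$ is sampled, and put

$$W=\lambda I+\sum_jr'_jr_j'^\top,\qquad Y=W^{-1/2}\Big(\lambda I+\frac1\pi\sum_j\xi_jr'_jr_j'^\top\Big)W^{-1/2}.$$

Then $\mathbb EY=I$. Each random summand has norm at most $B=\eta/(\pi\lambda)\le1/(24\ln N)$, and the deterministic part can be split into summands of that size. By the matrix Chernoff bound, $Y\succeq I/2$ with probability at least $1-N^{-2}$.

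On this event, take $u$ in the span of the new residuals. It is orthogonal to every sampled $r'_j$, so $\lambda\|u\|^2\ge\frac12u^\top Wu$. Since $\langle u,r'_j\rangle=\langle u,r_j\rangle$, this is (4). Projecting onto that span extends (4) to all $u$. ∎

Call an ordered pair $(i,j)$ *heavy* if $|\langle r_i,r_j\rangle|>\tau\beta$. Taking $u=r_i$ in (4) shows that each series has at most $\lambda\eta/(\tau\beta)^2\le m$ heavy partners.

Call $(i,j)$ *doubtful* for an estimate if

$$|L_{ij}-\hat\rho_{ij}|+\|r_i\|\|r_j\|>\epsilon.$$

This can be tested without a query, and a pair that is not doubtful has error at most $\epsilon$. The key point is that the reference estimate has few doubtful pairs.

**Lemma 5.** *If (4) holds, the reference estimate has at most $4\kappa^2m^2$ doubtful pairs.*

*Proof.* Fix $a,b,\sigma$. Form the bipartite graph between $A_a$ and a copy of $A_b$ whose edges are the pairs with

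$$\sigma(L_{ij}-c^*_{ab})+\|r_i\|\|r_j\|>\epsilon.\tag{5}$$

Every doubtful pair is an edge of one of these $2\kappa^2$ graphs.

For an edge we have $|L_{ij}-c^*_{ab}|>\epsilon-\eta=(1+\tau)\beta$, whereas $|\rho_{ij}-c^*_{ab}|\le\beta$. So every edge is heavy, and all degrees are at most $m$.

Next we bound matchings. By (5), every edge satisfies

$$\|y_i-\sigma y_j\|^2=2-\|r_i\|^2-\|r_j\|^2-2\sigma L_{ij}<2-2\sigma c^*_{ab}-2\epsilon.$$

Take a matching with $n\ge1$ edges, and let $z\in H_a$ and $w\in H_b$ be the averages of its left and right endpoints. By convexity, the projection of $z-\sigma w$ onto the pivot span has squared norm less than $2-2\sigma c^*_{ab}-2\epsilon$. By (4), an average of $n$ residuals with distinct indices has squared norm at most $\lambda/n$. Hence

$$\|z-\sigma w\|^2<2-2\sigma c^*_{ab}-6\beta-2\delta\beta+4\lambda/n.$$

Comparison with (2) gives $n<2\lambda/(\delta\beta)<m$. The endpoints of a maximal matching cover all edges, so the graph has at most $2m\cdot m$ edges. ∎

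**Step 3: verification.** A *candidate* is an estimate with at most $K$ classes such that

1. it has at most $4K^2m^2$ doubtful pairs;
2. $|\hat\rho_{ij}-L_{ij}|\le\epsilon-\tau\beta$ for all $i,j$;
3. its error is at most $\epsilon$ on every pair queried so far.

If there is no candidate, go to the next phase. Otherwise choose a candidate with the fewest classes and query its doubtful pairs. If all their errors are at most $\epsilon$, output it. If not, repeat Step 3.

Finding a candidate needs no queries and is a finite search. For a fixed partition, not being doubtful and conditions 2 and 3 confine single values $c_{ab}$ to closed intervals, so it suffices to try the endpoints of these intervals and $\pm1$.

*Proof of Theorem 1(b).* Any output has loss at most $\epsilon$, since all its doubtful pairs have been checked.

A rejected candidate has a pair with $|\hat\rho_{ij}-\rho_{ij}|>\epsilon$. By condition 3 this pair had not been queried before, so every phase ends. By condition 2 the pair is heavy. Under (4), a phase therefore has at most $Nm$ rejections.

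Suppose $K\ge\kappa$ and (4) holds. Then the reference estimate is a candidate throughout the phase. Condition 1 follows from Lemma 5. Condition 2 holds because $\beta+\eta=\epsilon-\tau\beta$, and condition 3 is clear. So this phase produces an output with at most $\kappa$ classes. An output in a phase with $K<\kappa$ has fewer classes still.

Once $K\ge N$ we have $\pi=1$, and (4) holds surely. Hence there are at most $\lceil\log_2N\rceil+1\le N$ phases. With probability at least $1-1/N$, inequality (4) holds in all of them. In that case the algorithm stops with $K<2\kappa$ and at most $\kappa$ classes.

In phase $K$, Step 2 makes at most $\pi N^2$ queries in expectation. Under (4), Step 3 makes at most $(Nm+1)\cdot4K^2m^2$. Both are $O(\delta^{-2}N^{7/4}K^{1/2}\log N)$, and these bounds sum geometrically over $K<2\kappa$. Step 1 adds $O(N\kappa/\delta^2)$, which is within the bound since $\kappa\le N$. No pair need be queried twice, so the failure event adds at most $N^2/N$ to the expectation. ∎

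## 5 Lower bounds

### 5.1 Setup

The hard inputs hide a change to one series. Suppose $n$ of the series carry independent uniform *tags* in $\{1,\dots,D\}$. Suppose also that the answer to a query depends on the tags only through whether the two queried series have equal tags. Call a series *matched* if it is queried together with another series of the same tag.

**Lemma 6.** *If an algorithm makes $q$ queries in expectation, then for any $\theta>0$ a uniformly random tagged series is matched with probability at most $\theta+2q/(\theta nD)$.*

*Proof.* Fix a series $i$, the algorithm's coins and all other tags. Until $i$ is matched, the run does not depend on the tag of $i$. So $i$ is matched within its first $\lfloor\theta D\rfloor$ queries with probability at most $\theta$. The expected number of series that take part in more than $\theta D$ queries is at most $2q/(\theta D)$. ∎

### 5.2 Number of correlation computations

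The following bounds hold even if the algorithm is told how many classes suffice.

**Theorem 4.** *Consider randomized algorithms that succeed with probability at least $2/3$ on each admitted input, and count their worst-case expected number of queries.*

*(a) Let $1\le F<3$, let $\epsilon>0$ be sufficiently small in terms of $F$, and let $N,T\ge16$. On inputs with $K^*(\epsilon/F)\le6$, finding an estimate with loss at most $\epsilon$ and at most six classes takes $\Omega(N\min\{N,T\})$ queries. The implied constant is absolute.*

*(b) Let $\epsilon<1/2$, $K\ge2$, $N\ge6K$ and $T>K$. On inputs with $K^*(0)\le K$, finding an estimate with loss at most $\epsilon$ and at most $K$ classes takes at least $N(K-1)/36$ queries.*

Part (a) applies to every algorithm with factor $F<3$. Part (b) applies to every factor, so the query bound of Theorem 3 has optimal order.

*Proof of (a).* Put

$$\eta=\frac{4\epsilon}{3+F},\qquad\mu=\frac{\eta}{2\sqrt{1-\eta}},\qquad\nu=\sqrt{1-\eta-\mu^2}.$$

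For small $\epsilon$ we have $F(\eta/2+\mu^2)\le\epsilon<3\eta/2$. Let $n=8\lfloor N/16\rfloor$ and $D=\lfloor\min\{N,T\}/4\rfloor$. Take orthonormal vectors $u_0,\dots,u_4$, $f_1,\dots,f_D$ and $g_0,\dots,g_D$. Their number is $2D+6\le T-1$.

*The base input* has five groups. Each of $G_1,\dots,G_4$ contains $n/4$ series, half with sign $w_i=1$ and half with sign $w_i=-1$. A series $i\in G_a$ has a random tag $h(i)$ and equals

$$x_i=\nu u_a+w_i\mu u_0+\sqrt\eta\,f_{h(i)}.$$

The other $N-n\ge D$ series form $G_0$. For $j=1,\dots,D$, the $j$-th of them is $\sqrt{1-\eta}\,u_0+\sqrt\eta\,g_j$. The rest have $g_0$ in place of $g_j$.

Between $G_a$ and $G_b$ with $a,b\ge1$, the correlations lie in an interval of length $\eta+2\mu^2$. Within $G_0$ they equal $1-\eta$ or $1$. Between $i\in G_a$ and $G_0$ they equal $w_i\eta/2$. So the five groups give loss at most $\eta/2+\mu^2\le\epsilon/F$.

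*The modified input* chooses $i^*$ uniformly among the $n$ tagged series and, independently, $j^*$ uniformly among the first $D$ series of $G_0$. In $x_{i^*}$ it replaces $f_{h(i^*)}$ by $w_{i^*}g_{j^*}$. Now

$$\rho_{i^*j^*}=3w_{i^*}\eta/2.$$

The only other changed correlations are those between $i^*$ and series with the same tag. Making $i^*$ a sixth class gives loss at most $\eta/2+\mu^2$ again. Both inputs are thus admitted.

Fix the tags and coins, and consider the output on the base input. We claim that it is an invalid answer for at least a $3/8$ fraction of the choices $(i^*,j^*)$.

This is clear if it has more than six classes. If one of its classes meets two groups, it is invalid for every choice, because the diagonal block of that class contains both 1 and a correlation of at most $3\eta/2$. Otherwise at most one group is split, so at least three of $G_1,\dots,G_4$ are classes. For such a group and any $j^*$, the prediction $\hat\rho_{ij^*}$ is the same for all $i$ in the group. At least half of these $i$ have $w_i\hat\rho_{ij^*}\le0$. If $i^*$ is one of them, the loss on the modified input is at least $3\eta/2>\epsilon$. This proves the claim.

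The runs on the two inputs coincide unless the base run queries $(i^*,j^*)$ or matches $i^*$. Let $q$ be the expected number of queries on the base input. Lemma 6 with $\theta=1/48$ gives

$$\frac13\ \ge\ \Pr[\text{failure on the modified input}]\ \ge\ \frac38-\frac q{nD}-\frac1{48}-\frac{96q}{nD}.$$

Hence $q\ge nD/4656=\Omega(N\min\{N,T\})$. ∎

*Proof of (b).* Let $D=K-1$, and let the base input be $x_i=f_{h(i)}$, with random tags and orthonormal $f_1,\dots,f_D$. Modify it by replacing a uniformly random $x_{i^*}$ with a new orthogonal unit vector. Both inputs have $K^*(0)\le K$.

A valid answer for the modified input must have $\{i^*\}$ as a class, and it has at most $K$ singleton classes. The two runs coincide unless the base run matches $i^*$. Lemma 6 with $\theta=1/6$ gives

$$\frac23\le\frac KN+\frac16+\frac{12q}{ND},$$

so $q\ge ND/36$. ∎

### 5.3 Running time

Both algorithms in Theorem 1 use exponential search. For deterministic algorithms with few queries, superpolynomial work is unavoidable unless P = NP.

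**Theorem 5.** *Fix $1\le F<4$ and $\gamma>0$. Unless P = NP, no deterministic polynomial-time algorithm has factor $F$ while making at most $N^{2-\gamma}\,\mathrm{poly}(K^*(\epsilon/F))$ queries on every input. Here $\epsilon$ is part of the input, $T$ is unrestricted, and $\epsilon$ and the correlations are rational.*

*Proof.* We reduce from 3-colouring. Let a graph have $n$ vertices and $h\ge1$ edges. Orient its edges, and let $w_{va}\in\{0,\pm1\}$ be the signed incidence of vertex $v$ and edge $a$.

Put $\eta=1/(Ch)$, $\mu=\eta/\sqrt{1-\eta}$ and $\nu=\sqrt{1-\eta-h\mu^2}$. For a large enough integer $C=C(F)\ge6$, there is a constant rational multiple $\epsilon$ of $\eta$ with

$$F(\eta/2+h\mu^2)\le\epsilon<2\eta.$$

Create $M$ series for each vertex $v$ and $M$ series for each edge $a$, of the respective forms

$$\nu u_0+\mu\Big(\sum_aw_{va}u_a+\sqrt{h-\deg v}\;u'_v\Big)+\sqrt\eta\,f_i,\qquad\sqrt{1-\eta}\,u_a+\sqrt\eta\,f_j.$$

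All named vectors are orthonormal, and every series has its own $f$. The correlations are rational. Among vertex series they lie in $[1-\eta-2h\mu^2,1]$. Between series of $v$ and of $a$ they equal $w_{va}\eta$.

Suppose the graph is 3-colourable. Take one class per colour and one per edge. No colour contains both ends of an edge, so the loss is at most $\eta/2+h\mu^2$. Thus $K^*(\epsilon/F)\le h+3$. Since $N=(n+h)M$, a polynomially large $M$ ensures that the algorithm makes fewer than $M^2/9$ queries.

Regard all vertex series as one group, and the series of each edge as a further group. Correlations across groups are at most $\eta<1-2\epsilon$, so no output class meets two groups. There are $h+1$ groups and at most $h+3$ classes, so each group splits into at most three classes. Colour each vertex by a class containing at least $M/3$ of its series.

Suppose both ends of an edge $a$ receive the same class $P$. Let $Q$ be a class containing at least $M/3$ series of $a$. One end $v$ satisfies $w_{va}c_{PQ}\le0$. Among the at least $M^2/9$ pairs of a series $i\in P$ of $v$ and a series $j\in Q$ of $a$, some pair was not queried.

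Replace $f_i$ by $w_{va}f_j$. This changes only $\rho_{ij}$, which becomes $2w_{va}\eta$. The algorithm returns the same estimate on the new input, with loss at least $2\eta>\epsilon$. This is a contradiction, so the colouring is proper.

Running the algorithm and checking the resulting colouring therefore decides 3-colourability in polynomial time. ∎

## 6 Conclusion and future work

The loss guarantee of [1] can be met with as few classes as an optimal estimate needs for loss $\epsilon/(3+\delta)$. For fixed $\delta$, this takes linearly many correlation computations when that number of classes is bounded, and subquadratically many when it is $o(\sqrt N/\log^2N)$. Below factor 3, the worst-case number of computations has the same order as for exact recovery.

Our results are theoretical, and we have not evaluated the algorithms on data. The greedy algorithm is the natural one to implement. Two questions remain open. The first is whether factor $3+\delta$ is possible with $N\,\mathrm{poly}(\kappa)$ queries. The second is the best factor for deterministic polynomial-time algorithms with that many queries, which lies between 4 and 8 unless P = NP.
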